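# Exact Attracting Sets and the Least ISS Gain for the SIR Model of Infectious Diseases

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case long-run response of the SIR model to a newborn/immigration rate that varies arbitrarily in a compact interval. For all positive parameters, one compact set attracts every solution that contains infectives, and a suitable input makes it the limit set of any initial state with infectives. The set depends continuously on the interval, even across the epidemic threshold. When the largest rate is above the threshold, its projection to the $(S,I)$-plane is the region between two orbit arcs. As a result, the model has a least input-to-state stability (ISS) gain. This gain is continuous, and it is attained for bounded amplitudes on compact subsets of the domain of attraction. In the endemic case, the arcs form the level curves of a continuous Lyapunov function on the open quadrant. The key is a monotonicity law for the logarithmic mean of successive extrema of the infected population. The conclusions depend on mass-action incidence. If the infectious period is short enough, a uniformly small behavioral response preserves global stability but makes the worst-case prevalence jump by more than any prescribed factor.

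## 1. Introduction

The inflow of susceptible individuals into a population is rarely known as a function of time, although bounds on it may be available. In the SIR model, a varying inflow does more than move the equilibrium. It can resonate with the damped epidemic oscillation [8], and it can carry the basic reproduction number back and forth across one.

Ito [11] studied this situation by means of input-to-state stability (ISS) [20]. Using Lyapunov functions with explicit level sets, he proved ISS of the disease-free equilibrium for $\hat R_0<1$. He also proved ISS of the endemic equilibrium for $\hat R_0>\gamma/\mu+2$, on compact subsets of an explicit domain. He interpreted the continuity of the resulting gain as continuity of the transition between the two regimes. Smooth and global strict Lyapunov functions were constructed later, also for models with quarantine and vaccination [12, 13, 14]. All of these results are upper bounds. A continuous upper bound does not tell whether the response itself jumps at some positive amplitude. Nor does it tell whether a large initial outbreak can start a sustained oscillation that inputs of the same amplitude could not have produced from equilibrium.

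Both phenomena occur in nonlinear systems. Colonius and Kliemann [1] related the loss of ISS to the merging of control sets, and discontinuous changes of control sets and minimal invariant sets are studied in [3, 9, 16]. In the plane, the boundaries of such sets are known to consist of extremal orbits, and a jump can occur when extremal cycles collide [9]. There are also general methods for Lyapunov functions that preserve gains [4, 5] and for computing minimal gains [10]. These theories do not decide whether a given model has a jump, because that requires counting its extremal cycles. To the best of the author's knowledge, this has not been done for the SIR model.

The first objective of this paper is to do so for all parameters and all intervals of rates. When the whole interval lies above the epidemic threshold, the extremal cycle turns out to be unique. For every interval there is neither a jump nor a dependence of the worst case on the initial outbreak. The second objective is to derive from this the least ISS gain, for every value of $\hat R_0$. For $\hat R_0>1$ the paper also constructs a planar Lyapunov function whose sublevel sets cannot be improved. Finally, it shows that global stability for every constant rate does not explain these properties. For short infectious periods, they are destroyed by a small change of the incidence that preserves global stability.

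## 2. Preliminaries

Let $\mathbb R_+=[0,\infty)$ and $s_+=\max\{s,0\}$. The symbol $|\cdot|$ is a fixed norm, and $\|u\|$ is the essential supremum of $|u(t)|$. Convergence of compact sets refers to the Hausdorff metric. The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning. Inputs are measurable functions.

Let $\hat x$ be an equilibrium for the input $u=0$. An ISS estimate is an inequality
$$|x(t)-\hat x|\le \Phi(|x(0)-\hat x|,t)+\Gamma(\|u\|),\qquad t\ge0, \tag{1}$$
with $\Phi\in\mathcal{KL}$. This paper allows the gain $\Gamma$ to be any nondecreasing function. If $\Gamma$ is continuous and $\Gamma(0)=0$, adding an arbitrarily small linear term makes it of class $\mathcal K$.

## 3. SIR Model

Let $x=(S,I,R)\in\mathbb R_+^3$ satisfy
$$\dot S=B(t)-\mu S-\beta SI,\qquad \dot I=\beta SI-aI,\qquad \dot R=\gamma I-\mu R, \tag{2}$$
where $\beta,\gamma,\mu>0$ and $a=\gamma+\mu$. Multiplying $x$ and $B$ by $\beta$ reduces (2) to the case $\beta=1$, which is assumed from now on. The first two equations form a planar system for $z=\pi x:=(S,I)$.

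For a rate $B\ge0$, put
$$q=\frac Ba-\mu=\mu(R_0-1),\qquad R_0=\frac{B}{\mu a}.$$
Let $e(B)=(B/\mu,0,0)$ if $q\le0$, and $e(B)=(a,q,\gamma q/\mu)$ if $q>0$. This equilibrium is continuous in $B$. Where $I>0$, the variables $y=\log I$ and $v=S-a$ satisfy
$$\dot y=v,\qquad \dot v=a(q-I)-fv,\qquad f:=\mu+I. \tag{3}$$
For $q>0$, write $G_q(I)=I-q-q\log(I/q)$.

Let $J=[B_-,B_+]$ with $0\le B_-\le B_+<\infty$, and let $q_\pm$ correspond to $B_\pm$. A *$J$-solution* is a solution of (2) whose input takes values in $J$. Define
$$X(J)=\{x\in\mathbb R_+^3:I>0\}\ \text{ if } q_->0,\qquad X(J)=\mathbb R_+^3\ \text{ if } q_-\le0 .$$
A $J$-solution is called *sustained* if it is defined on all of $\mathbb R$ and stays in a compact subset of $X(J)$. Every periodic $J$-solution with $I>0$ is an example.

Four elementary facts will be used.

**(F1)** The total population $N=S+I+R$ obeys $\dot N=B-\mu N$. Hence $N(t)\le\max\{N(0),B_+/\mu\}$ for $t\geq0$, and sustained solutions satisfy $N\le B_+/\mu$.

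**(F2)** For constant $B$, the equilibrium $e(B)$ is stable and attracts compact subsets of $X(\{B\})$ uniformly. This is classical [7]. It follows from LaSalle's principle applied to $v^2/2+aG_q(I)$ if $q>0$, to $(S-B/\mu)^2/2+BI/\mu$ if $q\le0<B$, and to $S+I$ if $B=0$.

**(F3)** Let $J_n\to J$. A uniformly bounded sequence of $J_n$-solutions, on a common interval or on intervals exhausting $\mathbb R$, has a subsequence converging locally uniformly to a $J$-solution. This follows from the Arzelà–Ascoli theorem and weak-$*$ compactness of the inputs.

**(F4)** If $q_-\ge\underline q>0$, then $I(t)$, $t\ge0$, has a positive lower bound that depends only on $a$, $\underline q$ and a positive lower bound of $I(0)$. Indeed, $v\ge-a$ always holds, and $\dot v\ge a(\underline q-I)$ holds when $v<0$. Thus $\min\{v,0\}^2/2+aG_{\underline q}(I)$ is nonincreasing while $I<\underline q$, which gives
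$$G_{\underline q}(\min\{I(t),\underline q\})\le a/2+G_{\underline q}(\min\{I(0),\underline q\}).$$

## 4. Attracting Set

Let $\mathcal A(J)$ be the closure of the set of points reached by $J$-solutions starting at $e(B_+)$. It is compact by (F1). By continuous dependence on the initial state, it is forward invariant for all inputs with values in $J$. The main result is the following.

**Theorem 4.1.** *For all $\gamma,\mu>0$ and every compact interval $J\subset\mathbb R_+$, the following hold.*

*(i) $\mathcal A(J)$ is the set of all values of sustained $J$-solutions. Every $J$-solution with $x(0)\in X(J)$ satisfies $\operatorname{dist}(x(t),\mathcal A(J))\to0$.*

*(ii) For every initial state with $I(0)>0$, some $J$-solution has $\omega$-limit set equal to $\mathcal A(J)$.*

*(iii) The map $J\mapsto\mathcal A(J)$ is continuous and preserves inclusion.*

Thus any regime that can be sustained can also be approached from equilibrium by inputs in the same interval. The worst case does not depend on the size of the initial outbreak.

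The theorem rests on an explicit description of $\pi\mathcal A(J)$ by orbits of the planar system with constant input. The extrema of $I$ occur on the line $S=a$.

Let $0<m<q$. The orbit from $(a,m)$ enters $S>a$. By (F2), it either returns to the line at a level above $q$, or converges to $(a,q)$ without returning. This piece of orbit, with its endpoints, is the *rising arc* from $m$. Its final level is denoted by $U_q(m)\ge q$.

Similarly, for $M>q>0$, the *falling arc* from $(a,M)$ runs in $S<a$ and ends at a level $D_q(M)\in(0,q]$. The arcs from level $q$ are single points, and $U_q(q)=D_q(q)=q$.

Two limiting cases are needed. For $q\le0<M$, the falling arc stays in $S<a$ and tends to $(B/\mu,0)$, so that $D_q(M)=0$. For $q>0$, the rising arcs have a limit as $m\downarrow0$ (Section 6.1). This *rising arc from $0$* is the first piece of the unstable manifold of $(B/\mu,0)$, and its final level is $U_q(0)$.

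**Theorem 4.2.** *If $q_->0$, exactly one pair $(m_*,M_*)$ with $0<m_*\le q_-$ and $M_*\ge q_+$ satisfies*
$$M_*=U_{q_+}(m_*),\qquad m_*=D_{q_-}(M_*). \tag{4}$$
*If $q_-\le0<q_+$, put $m_*=0$ and $M_*=U_{q_+}(0)$. In both cases, let $S=\sigma^+(I)$ be the rising arc from $m_*$ for the input $B_+$, and let $S=\sigma^-(I)$ be the falling arc from $M_*$ for the input $B_-$. Then $\pi\mathcal A(J)$ equals*
$$Z(J):=\operatorname{cl}\{(S,I): I>0,\ m_*\le I\le M_*,\ \sigma^-(I)\le S\le\sigma^+(I)\}. \tag{5}$$
*If $q_+\le0$, then $\pi\mathcal A(J)$ equals $Z(J):=[B_-/\mu,B_+/\mu]\times\{0\}$.*

In particular, $M_*$ is the exact worst-case value of $\limsup I(t)$. The boundary corresponds to the largest inflow while the infected population grows and the smallest inflow while it declines.

The essential point is the uniqueness in (4). It comes from a property of the unforced model. Define the logarithmic mean by
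$$L(m,M)=\frac{M-m}{\log M-\log m},\qquad L(m,m)=m.$$

**Lemma 4.3.** *Let $q>0$. Then $m\mapsto L(m,U_q(m))$ is strictly increasing on $(0,q]$, and $M\mapsto L(D_q(M),M)$ is strictly increasing on $[q,\infty)$.*

Since $L$ contains no parameter of the model, the lemma allows arcs belonging to different inputs to be compared.

## 5. Least Gain and Exact Lyapunov Function

Fix a nominal rate $\hat B>0$ with reproduction number $\hat R_0$. Put $\hat x=e(\hat B)$ and $u=B-\hat B$. For $r\ge0$, define
$$J_r=[(\hat B-r)_+,\hat B+r],\qquad \mathcal A_r=\mathcal A(J_r),\qquad Z_r=Z(J_r),\qquad \Gamma_*(r)=\max_{x\in\mathcal A_r}|x-\hat x| .$$

**Theorem 5.1.** *For every $\hat B>0$, the function $\Gamma_*$ is continuous and nondecreasing, and $\Gamma_*(0)=0$. It is the least ISS gain in the following sense.*

*(i) For each compact $\Omega\subset X(\{\hat B\})$ and each $\bar r<\infty$, there is $\Phi\in\mathcal{KL}$ such that*
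$$\operatorname{dist}(x(t),\mathcal A_r)\le\Phi(\operatorname{dist}(x(0),\mathcal A_r),t),\qquad t\ge0, \tag{6}$$
*for all $r\le\bar r$ and all $J_r$-solutions starting in $\Omega$. In particular, (1) holds with $\Gamma=\Gamma_*$ whenever $x(0)\in\Omega$, $B\ge0$ and $\|u\|\le\bar r$.*

*(ii) If (1) holds for a single initial state with $I(0)>0$ and all inputs with values in $J_r$, then $\Gamma(r)\ge\Gamma_*(r)$.*

Only the transient $\Phi$ depends on $\Omega$ and $\bar r$. The critical value $\hat R_0=1$ is included.

In the endemic case, the sets $Z_r$ fit together into a Lyapunov function. Let $Q=(0,\infty)^2$ and $\hat z=\pi\hat x$.

**Theorem 5.2.** *Assume $\hat R_0>1$, and define $V(z)=\min\{r\ge0:z\in Z_r\}$ for $z\in Q$.*

*(i) $V$ is finite and continuous on $Q$ and vanishes only at $\hat z$. For $r>0$, its level set $\{V=r\}$ is the part in $Q$ of the two arcs bounding $Z_r$.*

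*(ii) Every solution with $z(0)\in Q$ and $B\geq 0$ satisfies $V(z(t))\le\max\{V(z(0)),\|u\|\}$. If $\|u\|<V(z(0))$ and $\operatorname{ess\,inf}B>0$, then $V(z(t))<V(z(0))$ for all $t>0$.*

*(iii) Let $W:Q\to\mathbb R_+$ be continuous with $W(\hat z)=0$, and let $\chi\in\mathcal K$. If $\{W\le\chi(r)\}$ is forward invariant under inputs in $J_r$ for every $r$, then $W\le\chi\circ V$.*

**Remark 1.** The invariance in (iii) is what an ISS Lyapunov function with gain $\chi$ provides. Hence the sublevel set that such a function assigns to the amplitude $r$ always contains $\{V\le r\}$. On the other hand, $V$ is not claimed to be differentiable or to satisfy $\dot V\le-\alpha(V)$. The decay estimate is supplied by (6).

## 6. Proofs for the SIR Model

### 6.1. Proof of Lemma 4.3

We first collect properties of the arcs. By (3), $E=v^2/2$, regarded as a function of $y$, satisfies
$$\frac{dE}{dy}=a(q-e^y)-(\mu+e^y)\sqrt{2E_+} \tag{7}$$
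on a rising arc, and
$$-\frac{dE}{dy}=a(e^y-q)-(\mu+e^y)\sqrt{2E_+} \tag{8}$$
on a falling arc. Equation (7) is solved toward increasing $y$, and (8) toward decreasing $y$. The right-hand sides are continuous, sublinear in $E$ and nonincreasing in $E$. This gives the following comparison principle.

**(C)** If $E_1$ is a subsolution and $E_2$ a supersolution, then $(E_1-E_2)_+$ is nonincreasing in the direction of integration.

In that direction, solutions therefore exist globally, are unique and depend continuously on their initial data.

For $0<m\le q$, let $E^\uparrow_{q,m}$ solve (7) with $E(\log m)=0$. It is positive for $m<e^y<U_q(m)$. For $e^y>U_q(m)$, it equals $\int_{\log U_q(m)}^y a(q-e^\eta)\,d\eta$, which is negative. This sign pattern and continuous dependence show that $U_q$ is continuous. By (C), both $E^\uparrow_{q,m}$ and $U_q(m)$ are nonincreasing in $m$.

Define $E^\downarrow_{q,M}$ by (8) and $E(\log M)=0$. In the same way, it is positive exactly for $D_q(M)<e^y<M$ and is nondecreasing in $M$. The function $D_q$ is continuous and nonincreasing.

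For fixed $q>0$, the rising arcs are uniformly bounded by (F1). Hence the monotone limits $E^\uparrow_{q,0}$ and $U_q(0)$ as $m\downarrow0$ are finite. The function $E^\uparrow_{q,0}$ solves (7) on $\mathbb R$ and has the same sign pattern. Along the corresponding orbit, $S$ is bounded and $I\to0$ as $t\to-\infty$. The first equation of (2) then gives $S\to B/\mu$.

We now prove the lemma. Consider a rising or falling arc of finite duration $T>0$, from level $I_0=e^{y_0}$ to level $I_1=e^{y_1}$. It meets $S=a$ transversally at both ends, so $y_1$ is locally a smooth function of $y_0$. The divergence of (3) is $-f$, and Liouville's formula gives
$$\frac{dy_1}{dy_0}=\frac{I_0-q}{I_1-q}\,e^{-F},\qquad F=\int_0^Tf\,dt. \tag{9}$$

Define the number $k$ and the function $\psi$ by
$$\int_{y_0}^{y_1}(\eta-k)e^\eta\,d\eta=0,\qquad \psi(y)=-\int_{y_0}^y(\eta-k)e^\eta\,d\eta .$$
Then $k$ lies strictly between $y_0$ and $y_1$. The function $\psi$ vanishes at $y_0$ and $y_1$ and is positive between them. Along the arc, put
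$$\phi=\psi(y)S-(y-k)\dot S+\tfrac12v^2 .$$
We have $\dot\psi=-(y-k)Iv$ and $\ddot S=-f\dot S-ISv$. These give $\dot\phi=\psi\dot S+(y-k)f\dot S$. Since $\dot S+fS=B$, we obtain
$$\dot\phi+f\phi=B\psi+\tfrac12fv^2>0\qquad(0<t<T). \tag{10}$$
Thus $\phi(T)>e^{-F}\phi(0)$. At the two ends, $\phi=a(y_i-k)(I_i-q)$. These values are positive, because both $k$ and $\log q$ lie strictly between $y_0$ and $y_1$. Combining this with (9) yields
$$\left|\frac{dy_1}{dy_0}\right|<\frac{|y_1-k|}{|y_0-k|}. \tag{11}$$

Write $L(I_0,I_1)=\int_0^1e^{y_s}ds$ with $y_s=(1-s)y_0+sy_1$. The partial derivatives $L_i=\partial L/\partial y_i$ are positive. By the choice of $k$,
$$(y_0-k)L_0+(y_1-k)L_1=\int_0^1(y_s-k)e^{y_s}ds=0 .$$
The right-hand side of (11) is therefore $L_0/L_1$, and
$$\frac{d}{dy_0}L(I_0,I_1)=L_0+L_1\frac{dy_1}{dy_0}>0 .$$

This proves strict increase on the intervals $\{U_q>q\}$ and $\{D_q<q\}$. On their complementary intervals the final level is the constant $q$, and $L(I_0,q)$ is strictly increasing in $I_0$. Continuity of $U_q$ and $D_q$ completes the proof. ∎

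**Remark 2.** The function $\phi$ arises from dilating the arc in $\log I$ about $k$. Dilation is a classical tool for the uniqueness of Liénard cycles [17]. Here the additional term $\psi S$ cancels the indefinite term produced by the incidence.

### 6.2. Proof of Theorem 4.2

*Step 1: uniqueness.* Let $q_->0$. The map $P=D_{q_-}\circ U_{q_+}$ sends $(0,q_-]$ into itself. It is continuous and nondecreasing, and $P(0+)=D_{q_-}(U_{q_+}(0))>0$. Hence it has a fixed point.

Suppose that $m<m'$ are two fixed points. Put $M=U_{q_+}(m)$ and $M'=U_{q_+}(m')$, so that $M\ge M'$. Lemma 4.3 for $q_+$ gives $L(m,M)<L(m',M')$. Lemma 4.3 for $q_-$ gives
$$L(m,M)=L(D_{q_-}(M),M)\ge L(D_{q_-}(M'),M')=L(m',M').$$
This contradiction proves uniqueness in (4). It follows that
$$P(m)>m\quad\text{for } m<m_*,\qquad P^n(q_-)\to m_* . \tag{12}$$

*Step 2: sustained solutions project into $Z(J)$.* Suppose first that $I\equiv0$. Then $q_-\le0$, and boundedness on $\mathbb R$ gives $B_-/\mu\le S\le B_+/\mu$. This segment belongs to $Z(J)$.

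Now let $I>0$. If $q_+\le0$, then (F1) gives $S+I\le a$, so $\dot I\le-I^2$. This is incompatible with boundedness in backward time. Hence $q_+>0$. We use the following observation.

**(O)** If $I$ is monotone near $t=-\infty$ with a positive limit, then $v\to0$ there and the limit lies in $[q_-,q_+]$.

Indeed, $v$ is Lipschitz and integrable near $-\infty$, so it tends to zero. A limit outside $[q_-,q_+]$ would then keep $\dot v$ of one sign and bounded away from zero, by (3).

Put $m=\min\{\inf I,q_-\}>0$ if $q_->0$, and $m=0$ otherwise. Put $M=U_{q_+}(m)$. We claim that
$$v(t)>0\ \Longrightarrow\ \tfrac12v(t)^2\le E^\uparrow_{q_+,m}(y(t)). \tag{13}$$
Let $(\tau,t]$ be the maximal interval ending at $t$ on which $v>0$. On it, $v^2/2$ is a subsolution of (7) with $q=q_+$.

If $\tau$ is finite, then $v(\tau)=0$, and (3) forces $I(\tau)\le q_+$. If $\tau=-\infty$ and $I(-\infty)>0$, then (O) gives the same properties in the limit. In both cases the subsolution starts from zero at a level in $[m,q_+]$, where $E^\uparrow_{q_+,m}\ge0$. Thus (C) gives (13).

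In the remaining case, $I(-\infty)=0$, so $m=0$. Suppose that $\Delta=v^2/2-E^\uparrow_{q_+,0}$ is positive at some $y$. By (C), it is positive for all smaller $y$. For sufficiently negative $y$, equation (7) gives
$$\frac{d\Delta}{dy}\le-\frac{\mu}{\sup v}\,\Delta .$$
Then $\Delta$ is unbounded as $y\to-\infty$, which is impossible. This proves (13).

By (13), $v\le0$ whenever $I>M$. If $I(t)>M$ at some time, then $I$ is nonincreasing on $(-\infty,t]$, and $I(-\infty)>M\ge q_+$. This contradicts (O). Hence $I\le M$.

Likewise, every maximal interval with $v<0$ starts, possibly at $-\infty$, from $v=0$ at a positive level in $[q_-,M]$. Applying (C) to (8) gives
$$v(t)<0\ \Longrightarrow\ \tfrac12v(t)^2\le E^\downarrow_{q_-,M}(y(t)). \tag{14}$$
For $q_-\le0$, this finishes the step.

For $q_->0$, (14) shows that $v\ge0$ whenever $I<D_{q_-}(M)=P(m)$. Since $\inf I>0$ and $P(m)\le q_-$, (O) excludes such levels as above. Thus $m\ge P(m)$, and (12) gives $m\ge m_*$. Consequently $M\le M_*$. By monotonicity, (13) and (14) remain true with $m_*$ and $M_*$ in place of $m$ and $M$. Hence $z(t)\in Z(J)$.

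*Step 3: $\pi\mathcal A(J)\subset Z(J)$.* Extend a solution starting at $e(B_+)$ as a constant for negative times. By (F1) and (F4), all solutions obtained in this way lie in one compact subset of $X(J)$. Time shifts and (F3) show that every point of $\mathcal A(J)$ lies on a sustained solution. Step 2 now applies.

*Step 4: $Z(J)\subset\pi\mathcal A(J)$.* The set $\pi\mathcal A(J)$ is closed and forward invariant, and it contains $\pi e(B_-)$ by (F2). If $q_+\le0$, the orbit from $\pi e(B_+)$ with input $B_-$ is dense in $Z(J)$, and the inclusion follows.

If $q_->0$, follow rising and falling arcs alternately, starting from $(a,q_-)$. This shows that $(a,P^n(q_-))\in\pi\mathcal A(J)$ for all $n$. By (12), the point $(a,m_*)$ belongs to $\pi\mathcal A(J)$, and so do both boundary arcs.

If $q_-\le0<q_+$, start at $(a,q_+)$, apply $B_-$ for a long time, and then apply $B_+$ until $S=a$. This reaches points $(a,m)$ with arbitrarily small $m>0$. Hence the rising arc from $0$ belongs to $\pi\mathcal A(J)$, and so does the falling arc from $M_*$.

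In either case, take $z\in Z(J)$ with $I>0$ and $z\ne\pi e(B_-)$. Its backward orbit for the input $B_-$ cannot remain in $Z(J)$, because $\pi e(B_-)$ attracts this compact set uniformly. The orbit therefore meets $\partial Z(J)$ at a point with $I>0$, which lies on one of the two arcs. Forward invariance gives $z\in\pi\mathcal A(J)$. Taking the closure completes the proof. ∎

### 6.3. Proof of Theorem 4.1

Step 3 showed that every point of $\mathcal A(J)$ lies on a sustained solution. Conversely, let $x$ be sustained and let $T>0$. By Steps 2 and 4, some point of $\mathcal A(J)$ has the same $(S,I)$-components as $x(-T)$. Apply the input of $x$ to that point during $[-T,0]$. The two solutions differ only in $R$, and the difference is multiplied by $e^{-\mu T}$. Letting $T\to\infty$ gives $x(0)\in\mathcal A(J)$.

This proves the first statement of (i). It also proves preservation of inclusion, since $J\subset J'$ implies $X(J)\subset X(J')$.

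The following property contains the second statement of (i).

**(A)** Let $J_n\to J$ and $t_n\to\infty$. Let $x_n$ be $J_n$-solutions starting in a fixed compact subset of $X(J)$. Then $\operatorname{dist}(x_n(t_n),\mathcal A(J))\to0$.

Indeed, by (F1), (F3) and (F4), every subsequence of $x_n(t_n+\cdot)$ has a further subsequence converging to a sustained $J$-solution.

To prove continuity, let $J_n=[B_{-,n},B_{+,n}]\to J$. Any point of $\mathcal A(J_n)$ is within $1/n$ of a point $x_n(t_n)$, where $x_n(0)=e(B_{+,n})$. We may assume $t_n\ge n$, because the solution can first wait at that equilibrium. Since $e(B_{+,n})\to e(B_+)\in X(J)$, (A) gives
$$\sup_{x\in\mathcal A(J_n)}\operatorname{dist}(x,\mathcal A(J))\to0 .$$
Conversely, take an input that steers $e(B_+)$ to a given point. Project its values onto $J_n$ and start from $e(B_{+,n})$. The endpoints belong to $\mathcal A(J_n)$ and converge to the given point. Such points are dense in the compact set $\mathcal A(J)$, so (iii) follows.

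For (ii), the input $B_+$ brings any state with $I>0$ arbitrarily close to $e(B_+)$. From there, the state can be brought arbitrarily close to any prescribed point of $\mathcal A(J)$, and $I$ remains positive. Repeat this with errors tending to zero, visiting each point of a countable dense subset infinitely often. The $\omega$-limit set then contains $\mathcal A(J)$, and equality follows from (i). ∎

### 6.4. Proof of Theorem 5.1

The stated properties of $\Gamma_*$ follow from Theorem 4.1(iii) and $\mathcal A_0=\{\hat x\}$. Assertion (ii) follows by applying (1) to the solution in Theorem 4.1(ii).

For (i), let $\varrho(s,t)$ be the supremum of $\operatorname{dist}(x(\tau),\mathcal A_r)$ over all $\tau\ge t$, all $r\le\bar r$, and all $J_r$-solutions with $x(0)\in\Omega$ and $\operatorname{dist}(x(0),\mathcal A_r)\le s$. An empty supremum is taken to be zero. By (F1), $\varrho$ is bounded.

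We have $\Omega\subset X(J_r)$ for every $r$. Hence (A), compactness of $[0,\bar r]$ and continuity of $\mathcal A_r$ give $\sup_s\varrho(s,t)\to0$ as $t\to\infty$.

Also, $\varrho(s,0)\to0$ as $s\to0$. Otherwise there would be $r_n\to r$ and $J_{r_n}$-solutions $x_n$ with
$$\operatorname{dist}(x_n(0),\mathcal A_{r_n})\to0,\qquad \inf_n\operatorname{dist}(x_n(t_n),\mathcal A_{r_n})>0 .$$
The times $t_n$ are bounded by the preceding paragraph. Then (F3) produces a $J_r$-solution that leaves $\mathcal A_r$, contrary to invariance.

Choose $\alpha\in\mathcal K$ with $\alpha(s)\ge\varrho(s,0)$. Choose a continuous function $\lambda$, strictly decreasing to zero, with $\lambda(t)\ge\sup_s\varrho(s,t)$. Then $\Phi(s,t)=\sqrt{\alpha(s)\lambda(t)}$ satisfies (6). Taking $r=\|u\|$ and using $\hat x\in\mathcal A_r$ gives (1). ∎

### 6.5. Proof of Theorem 5.2

*Finiteness.* For $r\ge\hat B$ we have $B_-=0$ and $m_*=0$. Moreover, $M_*\ge q_+\to\infty$ as $r\to\infty$. On the falling arc,
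$$\frac{d\log S}{dI}=\frac{\mu+I}{I(a-S)}\ge\frac1a .$$
Thus $\sigma^-(I)\le ae^{-(M_*-I)/a}\to0$ for each fixed $I>0$.

Next fix $C>0$. For large $q_+$, the right-hand side of (7) exceeds $C$ whenever $E\le C$ and $\log I-1\le y\le\log I$. Hence $E^\uparrow_{q_+,0}(\log I)\ge C$, which shows that $\sigma^+(I)\to\infty$. Every point of $Q$ therefore belongs to some $Z_r$.

By continuity of $Z_r$, the minimum defining $V$ is attained, and $\{V\le r\}=Z_r\cap Q$. In particular, $V$ is lower semicontinuous and vanishes only at $\hat z$.

*Continuity.* It suffices to prove
$$Z_r\cap Q\subset\operatorname{int}Z_{r'}\qquad(r<r'). \tag{15}$$
Mark the quantities for $r'$ by primes. For $r=0$, (15) follows from $m_*'\le\max\{q_-',0\}<\hat B/a-\mu<q_+'\le M_*'$.

Let $r>0$. Since $Z_r\subset Z_{r'}$, we have $m_*'\le m_*$. By (C), and a passage to the limit if $m_*=0$,
$$E^\uparrow_{q'_+,m'_*}(y)\ge E^\uparrow_{q_+,m_*}(y)\qquad\text{for } e^y>m_* .$$
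At a point of equality the difference would have derivative $a(q_+'-q_+)\ne0$. Hence the inequality is strict, and $M_*'>M_*$.

If $q_-'<q_-$, the same argument gives strict inequality between the falling solutions for $e^y\le M_*$. It also gives $m_*'<m_*$ when $m_*>0$. If $q_-'=q_-$, both lower rates are zero and $m_*=0$. The two falling arcs are then distinct orbits of one system, so they are disjoint in $Q$. This proves (15).

*Decrease.* The first inequality in (ii) is the invariance of the sets $Z_r$. For the second, put $r=V(z(0))$. By assumption, there are $r_0<r$ and $\eta>0$ such that every input within $\eta$ of $B$ takes values in $J_{r_0}$. The linearization of (3) along the solution is
$$\delta\ddot y+f\,\delta\dot y+IS\,\delta y=\delta B .$$
It is controllable on $[0,t]$, since $\delta B$ can realize any smooth $\delta y$. By the implicit function theorem, every state sufficiently close to $z(0)$ can be steered exactly to $z(t)$ by an input within $\eta$ of $B$. By continuity of the sets, some $Z_{r_1}$ with $r_0\le r_1<r$ contains such a state. Thus $V(z(t))\le r_1<r$.

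*Level sets and optimality.* By (15), $V=r$ on $\partial Z_r\cap Q$. An interior point of $Z_r$ is reached from a point of $Z_r\cap Q$ in positive time by the input $\hat B$. Hence $V<r$ there, by (ii). This completes (i).

For (iii), the set $\{W\le\chi(r)\}$ contains every point reachable from $\hat z$ by inputs in $J_r$. These points are dense in $Z_r$ by Theorem 4.1(ii). Therefore $W\le\chi(r)$ on $Z_r\cap Q$. ∎

**Remark 3.** Equations (4) can be solved in closed form when no equilibrium in the range is a focus. Suppose that $q_->0$ and $(\mu+q)^2\ge4aq$ on $[q_-,q_+]$. This inequality fails at $q=\mu$, so the interval lies on one side of $\mu$. Let $\bar q$ be the endpoint nearest to $\mu$, and put $\lambda=(\mu+\bar q)/(2\bar q)$.

The affine function $a-\lambda(\mu+I)+\lambda^2I$ is nonpositive at $\bar q$ and has slope $\lambda(\lambda-1)$. It is therefore nonpositive on $[q_-,q_+]$. It follows that $\lambda^2(q_+-I)^2/2$ and $\lambda^2(I-q_-)^2/2$ are supersolutions of (7) for $q_+$ and (8) for $q_-$, respectively, on this interval. By (C), $(m_*,M_*)=(q_-,q_+)$. Thus no time variation of the rate can improve on constant rates in producing extreme long-run prevalence.

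In contrast, suppose that $q_-<q_+$ and that $e(B_+)$ is a focus. The rising arc must then return in finite time, so $M_*>q_+$.

## 7. Role of Mass-Action Incidence

One might expect Theorem 4.1 to follow from global stability for each constant rate. This section shows that it does not.

Choose units with $\beta=\mu=1$. Let $h:\mathbb R_+\to[0,1]$ be $C^2$, nondecreasing and nonconstant, with $h(0)=0$ and $\sup Ih'(I)<\infty$. Consider
$$\dot S=B-S-\theta(I)SI,\qquad \dot I=\theta(I)SI-aI,\qquad \theta(I)=1-\frac\kappa a\,h(I). \tag{16}$$
Here contacts are reduced when prevalence is high. The choice $h(I)=I/(1+I)$ gives a standard model of media coverage [2].

Let $g(r)$ be the supremum of $\limsup_{t\to\infty}I(t)$ over all $J_r$-solutions with $I(0)>0$. For $\kappa=0$, Theorem 4.1 shows that $g$ is continuous.

**Theorem 7.1.** *Fix $h$ as above, $\hat R_0>1$ and $\Lambda>1$. There are $\kappa,c_*>0$ such that the following hold for all sufficiently large $a$, with $\hat B=a\hat R_0$ and $r_*=c_*\sqrt a$.*

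*(i) For every constant $B>a$, system (16) has an endemic equilibrium that is globally asymptotically stable in $\{I>0\}$.*

*(ii) There is a periodic $J_{r_*}$-solution whose peak exceeds $\Lambda$ times every value of $I$ reachable from the nominal equilibrium by inputs in $J_{r_*}$.*

*(iii) There is $r_0\in(0,r_*]$ with $g(r_0+)\ge\Lambda g(r_0-)>0$.*

The relative change of the incidence is at most $\kappa/a$, and the relative amplitude $r_*/\hat B$ is $O(a^{-1/2})$. Both tend to zero with the infectious period.

*Proof.* For large $a$, the function $\theta$ is positive and nonincreasing, and $I\theta(I)$ is strictly increasing. For $B>a$, the equations $B/a=I^*+1/\theta(I^*)$ and $S^*=a/\theta(I^*)$ determine a unique endemic equilibrium.

Assertion (i) follows from a known argument (see [15]). Put $\xi=S/S^*$, $\zeta=I/I^*$ and $\eta=I\theta(I)/(I^*\theta(I^*))$. The derivative of $S-S^*\log S+I-I^*\log I$ equals
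$$-\frac{(S-S^*)^2}{S}+aI^*\left(3-\frac1\xi-\frac{\xi\eta}\zeta-\frac\zeta\eta\right)+aI^*\frac{(\eta-1)(\eta-\zeta)}\eta .$$
The second term is nonpositive by the inequality of arithmetic and geometric means. The third is nonpositive because $\eta$ lies between $1$ and $\zeta$. LaSalle's principle gives (i).

For the other assertions we use the nearly conservative scaling familiar from seasonally forced epidemics [18, 19]. Put
$$\varepsilon=a^{-1/2},\quad \tau=t/\varepsilon,\quad w=\varepsilon(\theta(I)S-a),\quad \nu=\varepsilon(B-\hat B),\quad q=\hat R_0-1 .$$
Then $dy/d\tau=w$, and
$$\frac{dw}{d\tau}=\theta\cdot(\hat R_0+\varepsilon\nu)-\Big(1+\theta I+\frac{\varepsilon\kappa Ih'w}{\theta}\Big)(1+\varepsilon w).$$
For fixed $\kappa$, uniformly on compact sets of $(y,w,\nu)$, this becomes
$$\frac{dw}{d\tau}=q-I+\varepsilon\big[\nu-(1+I+\kappa Ih'(I))w\big]+O(\varepsilon^2). \tag{17}$$

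For $\varepsilon=0$, the function $H=w^2/2+G_q(I)$ is conserved, and all nonconstant orbits are closed. Label them by their peak $M>q$. Let $T(M)$ be the period and $\ell(M)$ the length of the range of $y$, so that $\oint|w|\,d\tau=2\ell$. Define the continuous functions
$$c_0(M)=\frac1{2\ell}\oint(1+I)w^2d\tau,\qquad c_1(M)=\frac1{2\ell}\oint Ih'(I)w^2d\tau,\qquad c=c_0+\kappa c_1 .$$

The trough $m<q$ satisfies $G_q(M)=G_q(m)\le q\log(q/m)\le q\ell$. Also, $|w|\le\sqrt{2G_q(M)}$ and $\oint Ih'(I)|w|\,d\tau\le2$. Therefore
$$c_1(M)\le q\sqrt{2/G_q(M)}\to0\qquad(M\to\infty).$$
Since $h$ is nonconstant, there is $M_1>q$ such that $c_1>0$ on $[M_1,\infty)$. Put $M_2=\Lambda M_1$, and choose $M_3>M_2$ with $c_1(M_3)<\min_{[M_1,M_2]}c_1$. Fix $\kappa$ large enough that some $c_*$ satisfies
$$0<c(M_3)<c_*<\min_{[M_1,M_2]}c . \tag{18}$$
For large $a$, inputs in $J_{r_*}$ are exactly those with $|\nu|\le c_*$, and all their values exceed $a$.

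Consider a solution with $|\nu|\le c_*$ that passes through $(I,w)=(M,0)$ at $\tau=0$, where $M\in[M_1,M_3]$. On bounded time intervals, in both directions, it is $O(\varepsilon)$-close to the conservative solution $(y^0,w^0)$ through the same point. By transversality, it crosses $w=0$ at times $T_\pm=\pm T(M)+O(\varepsilon)$, at levels $M+O(\varepsilon)$. By (17), the increment of $H$ over $[T_-,0]$ or over $[0,T_+]$ is
$$\varepsilon\Big[\int\nu w^0\,d\tau-2\ell(M)c(M)\Big]+O(\varepsilon^2). \tag{19}$$
The integral is taken over the corresponding period, and the error is uniform in $M$ and $\nu$.

For $M\in[M_1,M_2]$ and small $\varepsilon$, (18) makes (19) negative. The peak at $T_-$ is then higher than $M$. This proves the following gap property.

**(G)** No $J_{r_*}$-solution defined on $\mathbb R$ attains a global maximum of $I$ in $[M_1,M_2]$.

Next take $M=M_3$ and $\nu=\lambda\operatorname{sgn}w^0(\tau)$, where $0\le\lambda\le c_*$. The increment over $[0,T_+]$ is continuous in $\lambda$ and equals $2\varepsilon\ell\,(\lambda-c(M_3))+O(\varepsilon^2)$. By (18), it vanishes for some $\lambda$. The solution then returns exactly to its starting point. Repeating the input gives a periodic solution with peak at least $M_3$.

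The nominal equilibrium has $I^*\le q<M_1$. Suppose that an input in $J_{r_*}$ drives it to a level of at least $M_1$ at time $t_1$. Multiply $u$ by $\lambda\in[0,1]$ on $[0,t_1]$, and set $u=0$ at all other times. By (i), the resulting solutions return to equilibrium uniformly in $\lambda$. Hence $\sup_{\mathbb R}I$ is continuous in $\lambda$. For some $\lambda$ it equals $M_1$ and is attained, contrary to (G). This proves (ii).

If a $J_{r_*}$-solution had $\limsup I\in[M_1,M_2]$, a limit of its time shifts would contradict (G). Thus $g(r)\notin(M_1,M_2]$ for $r\le r_*$. The periodic solution gives $g(r)\ge M_3$ for $r\ge r_*$.

Finally, $g(r)\le M_1$ for all small $r>0$. To see this, note that (F1) and (F3) hold for (16), and so does (F4) with $v=\theta S-a$ and
$$\underline q=(1-\kappa/a)(\hat B-r_*)/a-1>0 .$$
Indeed, $v\ge-a$, and $\dot v\ge\theta B-a(1+I)\ge a(\underline q-I)$ when $v<0$. Suppose that $g(r_n)>M_1$ for some $r_n\to0$. After its first visit to $\{I>M_1\}$, each corresponding solution has a positive lower bound on $I$ that is independent of $n$. Shifting to much later visits and passing to the limit gives a solution for $B\equiv\hat B$. It is defined on $\mathbb R$, stays in a compact subset of $\{I>0\}$, and has $I(0)\ge M_1$. This contradicts (i).

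Since $g$ is nondecreasing, the number $r_0=\sup\{r:g(r)\le M_1\}$ lies in $(0,r_*]$. It satisfies $0<g(r_0-)\le M_1$ and $g(r_0+)\ge M_2$, which proves (iii). ∎

**Remark 4.** The mechanism is visible in the estimate of $c_1$. The behavioral response removes at most a multiple of $\sqrt H$ in one cycle. The input can supply an amount proportional to $\ell$, which grows at least linearly in $H$. Hence the response suppresses moderate oscillations more effectively than large ones.

## 8. Concluding Remarks

This paper has identified the set of states that the SIR model can sustain under a bounded newborn/immigration rate. The set is reachable, attracting and continuous in the bounds. The continuous transition indicated by the estimates in [11] is therefore a property of the worst-case response itself, for every reproduction number and every amplitude. The least ISS gain and the exact planar Lyapunov function provide benchmarks for Lyapunov functions designed for feedback control.

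The uniqueness of the extremal cycle rests on identity (10), and Theorem 7.1 shows that global stability cannot replace it. The method uses the fact that the input enters only the equation of $S$. It does not cover a time-varying transmission rate or a latent compartment, and it leaves open whether the worst-case response is continuous in those cases.
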